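# NUMBER OF PATHS VERSUS NUMBER OF TIME STEPS IN A NORMALIZED STOCHASTIC MESH WITH AVERAGE WEIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stochastic mesh estimates portfolio risk and American option prices by reweighting $n$ simulated paths. Path-dependent instruments and discretized diffusions require a large number $N$ of time steps, and for $d$-dimensional Brownian motion the weights of a single step degenerate when $n\ll N^{d/2}$. We show that far fewer paths suffice if the average weight is applied at every step and the result is divided by the mesh value of the constant one. Let $\gamma$ equal $1$, $\log N$ and $N^{d/2-1}$ for $d=1$, $d=2$ and $d\ge3$, respectively. Consider a uniformly elliptic Euler scheme with bounded Lipschitz coefficients, and Lipschitz payoffs and risk functions. The mean squared error (MSE) of the risk estimator is then $O(\gamma/n)$ up to a power of $\log(n/\gamma)$, and the American price also converges whenever $n/\gamma\to\infty$. For Brownian motion this condition is necessary, for all nonnegative, conditionally unbiased weights that sum to one over the preceding nodes. The upper bounds rest on an inequality for products of average weights that holds for every Markov chain with bounded transition densities.

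## 1 INTRODUCTION

The loss of a derivative portfolio at a risk horizon is a conditional expectation, and a risk measure is a nonlinear functional of it. Standard nested simulation draws new inner paths in each scenario, and its MSE is of order $k^{-2/3}$ for a budget $k$ (Gordy and Juneja 2010). Multilevel methods come within logarithmic factors of $k^{-1}$ (Giles and Haji-Ali 2019), but they still resimulate in each scenario. The stochastic mesh of Broadie and Glasserman (2004) instead reuses one set of paths by means of likelihood ratios. Zhang et al. (2022) obtained the rate $k^{-1}$ for this approach. Feng, Liu, and Zhang (2022) obtained the same rate with the average weight, which needs only the one-step transition density, and they noted that the method accommodates path-dependent instruments.

These results are for a fixed time grid. However, path dependence calls for a fine grid, and so does any model whose transition density is known only over an Euler step. Refinement is a serious obstacle. In the Black–Scholes model, the fourth-moment condition on the likelihood ratio in Feng, Liu, and Zhang (2022) fails on every uniform grid (see Section 5). Moreover, with $N$ steps and $n\ll N^{d/2}$ paths, a typical node has no neighbor within reach of one step, so reweighting at the risk horizon reuses almost nothing.

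A second line of work concerns the mesh for American options. Broadie and Glasserman (2004) and Avramidis and Matzinger (2004) proved convergence for fixed $N$. Kusuoka and Morimoto (2014) proved convergence for diffusions along suitably refined partitions. The best explicit dependence on $N$ known to us is due to Belomestny, Kaledin, and Schoenmakers (2020, Proposition 3 and Corollary 4). For rewards of linear growth, their error bound for a truncated mesh with average weights is $N^{1+d/4}/\sqrt n$ up to logarithms, which asks for $n\gg N^{d/2+2}$. This leaves open how many paths a mesh really needs. Glasserman and Yu (2004) studied a question of this type for regression, with basis functions in place of time steps.

In this paper, we answer the question for a mesh that uses the classical average weight and one extra normalization. Define
$$\gamma_1(N)=1,\qquad \gamma_2(N)=\log N,\qquad \gamma_d(N)=N^{d/2-1}\quad(d\ge3).$$
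For uniformly elliptic Euler schemes with bounded Lipschitz coefficients, and Lipschitz payoffs and risk functions, the risk estimator and the American price converge if $n/\gamma_d(N)\to\infty$. In particular, for one risk factor the convergence is uniform over all $N$, and for $d\ge3$ the earlier requirement is reduced by a factor of $N^3$. For Brownian motion the condition cannot be weakened by any nonnegative, conditionally unbiased weights that sum to one over the preceding nodes.

The result therefore covers a range of $n$ in which each weight matrix is close to the identity. What matters is whether a path meets many others over the whole horizon. To use this, we prove that the concentration of a product of average weights is controlled by the *time average* of the multi-step density bounds. This inequality needs no moments of the likelihood ratio, no lower bound on the densities and no reversibility.

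Several ideas come from earlier work. Del Moral, Doucet, and Singh (2010) used weights of this form as a backward Markov chain in particle smoothing. Tracking a sum of squares is standard for averaging processes (Aldous and Lanoue 2012). Cheikhi and Russo (2023) related trajectory crossings to the asymptotic error of tabular temporal difference learning. Kunisky and Niles-Weed (2022, Conjecture 1.5) predicted the time scale $N^{d/2-1}/n$ for losing track of unlabeled Brownian particles.

Section 2 states the problem and the assumptions, and Section 3 defines the estimators. Section 4 contains the results. Examples and conclusions follow in Sections 5 and 6, and the proofs are in the appendices.

## 2 PROBLEM FORMULATION

Let the risk factors form a Markov chain $S=(S_0,\dots,S_N)$ in $\mathbb R^d$, with $S_0$ constant and $N\ge3$. The chain may be inhomogeneous, so it may follow real-world dynamics before the risk horizon $\tau\in\{0,\dots,N-1\}$ and risk-neutral dynamics afterwards. Let $f_t(x,y)$ be the transition density from date $t$ to $t+1$. Let $f_{s,t}$ be the multi-step density obtained by composing these, and let $p_t=f_{0,t}(S_0,\cdot)$.

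The discounted loss at maturity is a square-integrable function $h(S)$ of the whole path. Write $M_t=\mathbb E[h(S)\mid S_0,\dots,S_t]$, regarded as a function of the path. For a risk function $g$, we want to estimate
$$\alpha=\mathbb E\,g(L),\qquad L=M_\tau .$$
We also consider a position that can be exercised at the dates of a set $\mathcal T\ni N$, with integrable rewards $\psi_t(S_t)$. Its value is $V=\sup_\theta\mathbb E\,\psi_\theta(S_\theta)$, over stopping times with values in $\mathcal T$.

**Assumption 1** There are finite numbers $\chi(\ell)$ such that $f_{s,t}(x,y)\le\chi(t-s)$ for all $s<t$, $x$ and $y$.

Under this assumption, define
$$G(\ell)=\sum_{k=1}^{\ell}\chi(k),\qquad \mu(\varepsilon)=\max_{1\le t\le N}\int\min\{p_t(z),\varepsilon\}\,dz .$$
The function $\mu$ is nondecreasing and at most one, and
$$\mu(\lambda\varepsilon)\le\max\{1,\lambda\}\,\mu(\varepsilon).\tag{1}$$
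The error of a mesh with $n$ paths will be expressed through
$$\mu_*=\mu\Big(\frac{G(N)}{nN}\Big),\qquad \delta^2=\mu_*\log\frac e{\mu_*}.$$
Since $p_N\le\chi(\ell)$ for every $\ell\le N$, we have $1/n\le\mu_*\le\delta^2\le1$.

The next assumption specializes Assumption 1 to diffusions. The last one concerns the payoff.

**Assumption 2** For some $\kappa$ and all $s<t$, $x$ and $y$,
$$f_{s,t}(x,y)\le\kappa\Big(\frac N{t-s}\Big)^{d/2}\exp\Big(-\frac{N|x-y|^2}{\kappa(t-s)}\Big).$$

**Assumption 3** For some $\Lambda>0$ and all $t<N$,
$$\mathbb E\big[\exp\big(N(M_{t+1}-M_t)^2/\Lambda^2\big)\mid S_0,\dots,S_t\big]\le2 .$$

Assumption 3 implies that each increment of $M$ has conditional variance at most $\Lambda^2/N$. Both assumptions are verified for Euler schemes in Section 5.

## 3 NORMALIZED STOCHASTIC MESH WITH AVERAGE WEIGHT

Simulate independent paths $S^{(1)},\dots,S^{(n)}$, and let $\mathcal F_t$ be generated by all of them up to date $t$. The average weights form the matrices
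$$w_t(i,j)=\frac{f_t(S_t^{(i)},S_{t+1}^{(j)})}{\sum_{l=1}^nf_t(S_t^{(l)},S_{t+1}^{(j)})}.$$
This is the form in Broadie and Glasserman (2004). Feng, Liu, and Zhang (2022) use a leave-one-out version at the single date $\tau$. The weights have two well-known properties:

- **(W1)** $w_t(i,j)\ge0$ and $\sum_iw_t(i,j)=1$.
- **(W2)** $\mathbb E\big[\sum_jw_t(i,j)\varphi(S^{(j)}_{t+1})\mid\mathcal F_t\big]=\int f_t(S_t^{(i)},y)\varphi(y)\,dy$ for all measurable $\varphi\ge0$.

A *route* is a sequence of path indices $\mathbf j=(j_0,\dots,j_t)$. It has the weight $\omega(\mathbf j)=\prod_{s<t}w_s(j_s,j_{s+1})$ and the spliced path $S[\mathbf j]=(S_0^{(j_0)},\dots,S_t^{(j_t)})$. By (W1), the weights of the routes ending at any given node sum to one.

Given $\mathcal F_N$, draw a full route $J$ with probabilities $\omega/n$, and put $Y=S[J]$. Summing out $j_N,\dots,j_{t+1}$ by (W2) gives the following fact.

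- **(P)** Given $\mathcal F_t$, the route $(J_0,\dots,J_t)$ has law $\omega/n$. Given $\mathcal F_t$ and this route, $Y$ continues from $Y_t$ with the transition law of $S$.

In particular, $Y$ has the law of $S$. Routes of positive weight almost surely avoid any fixed null set of paths, so versions of conditional expectations do not matter below.

Let $\mathcal G_t=\mathcal F_N\vee\sigma(J_0,\dots,J_t)$. The estimators of the loss and of the risk are
$$\hat L=\mathbb E[h(Y)\mid\mathcal G_\tau],\qquad \hat\alpha=\mathbb E[g(\hat L)\mid\mathcal F_N].$$
To make them explicit, let $Z_N=\mathbf 1$ and $Z_t=w_tZ_{t+1}$, so that $Z_t$ is the mesh value of the constant one. Given $\mathcal F_N$, the route $J$ is a Markov chain with initial law $Z_0/n$ and transition probabilities $w_t(i,j)Z_{t+1}(j)/Z_t(i)$. If $h$ depends only on $S_N$, set $U_N(j)=h(S_N^{(j)})$ and $U_t=w_tU_{t+1}$. Then
$$\hat\alpha=\frac1n\sum_{i=1}^nZ_\tau(i)\,g\Big(\frac{U_\tau(i)}{Z_\tau(i)}\Big).$$

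Similarly, let $\hat V$ be the optimal stopping value for the chain $J$ given $\mathcal F_N$. It equals $n^{-1}\sum_iU_0(i)$, where now $U_N(j)=\psi_N(S^{(j)}_N)$ and
$$U_t(i)=\max\big\{Z_t(i)\,\psi_t(S^{(i)}_t),\ (w_tU_{t+1})(i)\big\}.$$
The first entry is omitted when $t\notin\mathcal T$. The factor $Z_t(i)$ is the only change to the classical recursion.

These recursions cost $O(Nn^2)$ operations. For a general path-dependent $h$, the estimator is a sum over routes. It needs no further simulation of $S$, but evaluating it exactly may cost more. Our results concern the exact estimator and count simulated paths.

## 4 ANALYSIS

Subsection 4.1 treats products of the weight matrices. Subsections 4.2 and 4.3 derive error bounds from it, and Subsection 4.4 shows that the resulting condition on $n$ is sharp. Unless stated otherwise, $C$ denotes an absolute constant.

### 4.1 Analysis for the Product of Weights

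For $t\ge\tau$, let $Q_t=w_\tau\cdots w_{t-1}$, with $Q_\tau$ the identity, and define
$$r_t=\frac1n\,\mathbb E\sum_{i,j}Q_t(i,j)^2\in[1/n,1].$$
One may read $1/r_t$ as the effective number of nodes at date $t$ that a scenario at date $\tau$ uses. The key step is a contraction over a window of dates.

**Lemma 1** Under Assumption 1, $r_t$ is nonincreasing and $r_{\tau+1}\le4\mu(G(1)/n)$. For $\tau\le t_0<t_0+H\le N$,
$$r_{t_0+H}\le\frac{11}{12}\,r_{t_0}+\frac94\,\mu\Big(\frac{G(H)}{nH}\Big).\tag{2}$$

**Theorem 1** Under Assumption 1, for all $n\ge1$ and $1\le\ell\le N-\tau$,
$$r_{\tau+\ell}\le2500\,\mu\Big(\frac{G(\ell)}{n\ell}\Big).$$

The one-step bound $\chi(1)$ enters only as one term of the average $G(\ell)/\ell$. The theorem is therefore informative even when $n\ll\chi(1)$.

### 4.2 Analysis for $\hat\alpha$

**Theorem 2** Suppose that Assumption 1 holds.

1. Under Assumption 3,
$$\mathbb E\Big[\mathbb E\big[|\hat L-M_\tau(Y)|\,\big|\,\mathcal F_N\big]^2\Big]\le C\Lambda^2\delta^2,\tag{3}$$
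and $\mathrm{MSE}(\hat\alpha)\le C\Lambda^2\delta^2$ for every 1-Lipschitz $g$.
2. Under Assumption 3, if $g(x)=1_{\{x\ge y_0\}}$ and $L$ has a density bounded by $\rho$, then $\mathrm{MSE}(\hat\alpha)\le C\rho\Lambda\delta$.
3. If $|h|\le1$ and $g$ is 1-Lipschitz, then for $1\le\ell\le N-\tau$,
$$\mathrm{MSE}(\hat\alpha)\le C\big(\mathbb E(M_{\tau+\ell}-M_\tau)^2+\mu_*N/\ell\big).$$

The first part covers the hockey-stick function. It also covers the quadratic function when $h$ is bounded, because $\hat L$ is an average of values of $h$. The third part allows discontinuous payoffs, provided that the portfolio value moves little in mean square just after the risk horizon.

### 4.3 Analysis for $\hat V$

**Theorem 3** Suppose that Assumption 1 holds, and that the martingale part $M$ of the Snell envelope satisfies Assumption 3. Then $\mathbb E\hat V\ge V$ and
$$\mathbb E|\hat V-V|\le C\Lambda\min\Big\{|\mathcal T|\,\delta,\ \Big(\delta\log\frac e\delta\Big)^{1/3}\Big\}.$$

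The first bound suits a fixed number of exercise dates on a fine simulation grid. The second allows exercise at every step.

### 4.4 Analysis for the Number of Paths

Put $\varepsilon_*=\min\{1,\gamma_d(N)/n\}$. The definitions in Section 3 make sense for any $\mathcal F_{t+1}$-measurable matrices $w_t$ that satisfy (W1) and (W2). We call such weights *admissible*. Identity matrices are one example.

**Theorem 4** Let $S_t=B_{t/N}$ for a standard Brownian motion $B$ in $\mathbb R^d$, let $\tau=\lceil N/2\rceil$, and use any admissible weights. Fix a unit vector $\mathbf e$. Take $\psi_t(x)=\mathbf e\cdot x$ and $\tau\in\mathcal T$, so that $V=0$.

1. For $h=\mathbf e\cdot S_N$ and $g(x)=x$, we have $\mathrm{MSE}(\hat\alpha)=1/n$. Also, $\mathbb E|\hat V|\ge(2\pi n)^{-1/2}$.
2. Take $h=\mathbf e\cdot(S_N-S_\tau)$ and $g(x)=x^+$, so that $\alpha=0$. For $d\ge2$ and $0<\eta\le1$, there are $c>0$ and $N_0$, depending only on $d$ and $\eta$, such that
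$$\mathbb E\hat V\ge\mathbb E\hat\alpha\ge c\sqrt{\varepsilon_*}\qquad\text{whenever }N\ge N_0\text{ and }n\le N^{d/2-\eta}.$$
3. Take $h$ and $g$ as in part 2, with any $d\ge1$. If $w_t$ is the identity for all $t\ne\tau$ and $n\le(N/4)^{d/2}/16$, then $\mathbb E\hat\alpha\ge1/16$.

Part 3 shows that reweighting these paths at the risk horizon alone requires $n$ of order $N^{d/2}$. Parts 1 and 2 give the converse in the following result.

**Corollary 1** Under Assumption 2,
$$\delta^2\le C_{d,\kappa}\;\varepsilon_*\log^{1+d/2}(e/\varepsilon_*).\tag{4}$$
Hence, with $d,\kappa,\Lambda,\rho$ fixed, the errors in Theorem 2 (parts 1 and 2) and Theorem 3 tend to zero whenever $n/\gamma_d(N)\to\infty$. Conversely, suppose that $N\to\infty$ with $n/\gamma_d(N)$ bounded. For Brownian motion and any admissible weights, the error of $\hat V$ in Theorem 4 stays bounded away from zero. So does the MSE of $\hat\alpha$, in part 1 if $d=1$ and in part 2 if $d\ge2$.

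*Proof.* With $\chi(\ell)=\kappa(N/\ell)^{d/2}$, summation gives $G(N)\le C_{d,\kappa}N\gamma_d(N)$. Splitting the integral that defines $\mu$ at the ball of radius $R$ about $S_0$ gives $\mu(\varepsilon)\le C_{d,\kappa}(\varepsilon R^d+e^{-R^2/(2\kappa)})$. Taking $R^2=2\kappa\log(e/\varepsilon_*)$ and using (1), we get $\mu_*\le C_{d,\kappa}\varepsilon_*\log^{d/2}(e/\varepsilon_*)$. This implies (4), since $x\log(e/x)$ increases on $(0,1]$. The converse is Theorem 4, with $\eta=1/2$ in part 2. ∎

Thus the MSE bound for Lipschitz risk functions is sharp up to the logarithm in (4), for all $n$ when $d=1$ and for $n\le N^{d/2-\eta}$ when $d\ge2$. That logarithm involves only the ratio $n/\gamma_d(N)$, so the threshold itself has no logarithmic gap.

## 5 EXAMPLES

Consider the Euler scheme
$$S_{t+1}=S_t+b_t(S_t)/N+\sigma_t(S_t)\,\xi_{t+1}/\sqrt N,$$
with independent standard normal vectors $\xi_t$. Assume that $b_t$ and $\sigma_t$ are bounded and Lipschitz and that $\sigma_t\sigma_t^\top$ is elliptic, all uniformly in $t$ and $N$. Lemaire and Menozzi (2010, Theorem 2.1) prove the Gaussian bound in Assumption 2, with $\kappa$ independent of $N$. They require only a bounded drift and a bounded, uniformly elliptic diffusion matrix that is Hölder continuous in space.

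Suppose that $h$ is Lipschitz for the norm $\max_t|x_t|$, uniformly in $N$. Two copies of the scheme started at $y$ and $y'$ with the same noise satisfy the standard estimate $\mathbb E\max_s|S_s-S'_s|^2\le C'|y-y'|^2$, with $C'$ independent of $N$. Hence $M_{t+1}$ is uniformly Lipschitz in $S_{t+1}$. It follows that $|M_{t+1}-M_t|$ is at most a constant times $(1+|\xi_{t+1}|)/\sqrt N$, which gives Assumption 3. The same argument applies to the Snell envelope of uniformly Lipschitz rewards. In Black–Scholes log-prices, this covers American puts, and Asian and lookback puts with fixed strike.

By contrast, moment conditions on the one-step likelihood ratio fail in this model. For a standard bivariate normal pair with correlation $\varrho>0$ and covariance $\Sigma$, the likelihood ratio has a finite fourth moment under the product law exactly when $4\Sigma^{-1}-3I$ is positive definite. This means $\varrho<1/3$. On a uniform grid with $\tau\ge1$, the log-prices at dates $\tau$ and $\tau+1$ have $\varrho^2=\tau/(\tau+1)\ge1/2$.

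## 6 CONCLUSIONS

For the diffusion models and Lipschitz payoffs of Section 5, the normalized mesh with average weight converges as soon as $n\gg\gamma_d(N)$. For Brownian motion, no admissible weights can do with fewer paths in order of magnitude.

Some questions remain. We do not claim that the exponent $1/3$ in Theorem 3 or the rate for the indicator function is optimal. The constants in (4) depend on $d$. Finally, although Theorem 1 concerns the classical weights, Theorems 2 and 3 use the normalization, and we do not claim them without it.

## A APPENDICES

When one step from a date $t$ is under discussion, we write $f^j(y)=f_t(S^{(j)}_t,y)$ and $D=\sum_jf^j$. A ratio with denominator zero is set to zero, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$.

### A.1 A Variance Bound

Fix dates $s=s_0<\dots<s_K=t$, where $K\ge0$. Put $\mathcal F_s$-measurable masses $c_s(\mathbf j)\in[0,1]$ on the routes up to date $s$, and propagate them by $c_{k+1}(\mathbf j,b)=c_k(\mathbf j)w_k(j_k,b)$. Let $\nu_k(b)$ be the total $c_k$-mass of the routes with $j_k=b$, and write
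$$\langle F\rangle_k=\sum_{\mathbf j}c_k(\mathbf j)\,\nu_k(j_k)\,F(S[\mathbf j]).$$
Let $\varphi$ be a function of the path up to date $t$. Under the law of $S$, let $\varphi_k$ be its conditional mean given the path up to $k$. Let $v_i$ be the conditional variance of $\varphi_{s_{i+1}}$ given the path up to $s_i$.

**Lemma 2** Suppose that $\varphi$ has a finite conditional second moment given each initial path $S[\mathbf j]$ with $c_s(\mathbf j)>0$. Then $T=\sum_{\mathbf j}c_t(\mathbf j)\varphi(S[\mathbf j])$ satisfies $\mathbb E[T\mid\mathcal F_s]=\sum_{\mathbf j}c_s(\mathbf j)\varphi_s(S[\mathbf j])$ and
$$\mathrm{Var}(T\mid\mathcal F_s)\le2\langle\varphi_s^2\rangle_s+4\sum_{i<K}\mathbb E\big[\langle v_i\rangle_{s_i}\mid\mathcal F_s\big].$$

*Proof.* Let $T_k(b)=\sum_{\mathbf j:j_k=b}c_k(\mathbf j)\varphi_k(S[\mathbf j])$. For the step from date $k$, put
$$\zeta_a(y)=\sum_{\mathbf j:j_k=a}c_k(\mathbf j)\varphi_{k+1}(S[\mathbf j],y),\qquad \bar\zeta=\frac{\sum_af^a\zeta_a}{D},\qquad e_k=\sum_a\int f^a\,(\zeta_a-T_k(a))^2 .$$
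Then $\int f^a\zeta_a=T_k(a)$. The variables $T_{k+1}(b)=\bar\zeta(S^{(b)}_{k+1})$ are independent given $\mathcal F_k$, and their sum has conditional mean $\int D\bar\zeta=\sum_aT_k(a)$. So $\sum_bT_k(b)$ is a martingale that ends at $T$. The conditional variance of its increment is at most
$$\sum_b\int f^b(\bar\zeta-T_k(b))^2\le2\sum_b\int f^b(\bar\zeta-\zeta_b)^2+2e_k .$$
Because $\bar\zeta$ is the weighted mean of the $\zeta_b$,
$$\sum_b\int f^b(\bar\zeta-\zeta_b)^2=\sum_b\int f^b\zeta_b^2-\int D\bar\zeta^2=\|T_k\|^2+e_k-\mathbb E[\|T_{k+1}\|^2\mid\mathcal F_k].$$
Summing over $k$ gives
$$\mathrm{Var}(T\mid\mathcal F_s)\le2\|T_s\|^2+4\sum_{k=s}^{t-1}\mathbb E[e_k\mid\mathcal F_s].$$

The Cauchy–Schwarz inequality gives $\|T_s\|^2\le\langle\varphi_s^2\rangle_s$. For $s_i\le k<s_{i+1}$, (W1) gives $\sum_{\mathbf j:j_k=a}c_k(\mathbf j)/\nu_{s_i}(j_{s_i})\le1$. By Cauchy–Schwarz again,
$$(\zeta_a(y)-T_k(a))^2\le\sum_{\mathbf j:j_k=a}c_k(\mathbf j)\,\nu_{s_i}(j_{s_i})\big(\varphi_{k+1}(S[\mathbf j],y)-\varphi_k(S[\mathbf j])\big)^2 .$$
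Integrate against $f^a$, sum over $a$, and apply (W2) back to date $s_i$. Since martingale increments are orthogonal, we obtain $\sum_{k=s_i}^{s_{i+1}-1}\mathbb E[e_k\mid\mathcal F_{s_i}]\le\langle v_i\rangle_{s_i}$. ∎

We record two cases with a single block. Taking $s=0$, $t=N$, $c_0=1/n$ and centering $\varphi$ gives
$$\mathbb E\big(\mathbb E[\varphi(Y)\mid\mathcal F_N]-\mathbb E\varphi(S)\big)^2\le4\,\mathrm{Var}\,\varphi(S)/n.\tag{5}$$
Next take $s=\tau$ and a unit mass on the route $(i,\dots,i)$. Then $\mathbb E[T^2\mid\mathcal F_\tau]\le3\varphi_\tau^2+4v_0$, so for bounded functions $\varphi$ of the state,
$$\mathbb E\Big(\sum_jQ_t(i,j)\varphi(S^{(j)}_t)\Big)^2\le4\,\mathbb E\varphi(S_t)^2.\tag{6}$$

### A.2 Proof of Lemma 1

Let $q_t(j)$ be the $j$th column of $Q_t$. It is a probability vector, and $nr_t=\mathbb E\sum_j\|q_t(j)\|^2$. Define
$$\bar q(y)=\frac{\sum_jf^j(y)q_t(j)}{D(y)},\qquad \beta_t(y)=\sum_jf^j(y)\|q_t(j)-\bar q(y)\|^2 .$$
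Since $q_{t+1}(j)=\bar q(S^{(j)}_{t+1})$, we have $nr_{t+1}=\mathbb E\int D\|\bar q\|^2$, and therefore
$$\mathbb E\int\beta_t=n(r_t-r_{t+1}).\tag{7}$$
In particular, $r_t$ is nonincreasing.

Write $G=G(H)$ and $\varepsilon=G/(nH)$. Fix a date $u\in\{t_0+1,\dots,t_0+H\}$ and a point $z$ with $p=p_u(z)>0$. For $t_0\le t<u$, put
$$a_j(t)=f_{t,u}(S^{(j)}_t,z),\qquad A_t=\sum_ja_j(t),\qquad \Psi_t=\frac12\sum_{j,l}a_j(t)a_l(t)\|q_t(j)-q_t(l)\|^2,$$
and set $\Psi_u=0$. Thus $\Psi_t$ measures how much the columns differ among the paths likely to reach $z$ at date $u$. The $a_j$ are independent martingales with mean $p$. They satisfy $0\le a_j(t)\le\chi(u-t)$, and so $\mathrm{Var}\,a_j(t)\le p\chi(u-t)$.

**Step 1: the loss of $\Psi$ in one step.** Let $\Gamma_t(z)=\int\beta_t(y)f_{t+1,u}(y,z)\,dy$ for $t<u-1$, and let $\Gamma_{u-1}(z)=\beta_{u-1}(z)$. In both cases $\int\Gamma_t=\int\beta_t$. We claim that
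$$\Psi_t-\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le2A_t\Gamma_t(z).\tag{8}$$
Expanding about the weighted means gives
$$\sum_{j,l}f^j(y)f^l(y')\|q_t(j)-q_t(l)\|^2=D(y)D(y')\|\bar q(y)-\bar q(y')\|^2+\beta_t(y)D(y')+D(y)\beta_t(y').$$
For $t=u-1$, the choice $y=y'=z$ yields $\Psi_t=A_t\Gamma_t(z)$. For $t<u-1$, let $\phi=f_{t+1,u}(\cdot,z)$, multiply by $\phi(y)\phi(y')/2$ and integrate. This yields
$$\Psi_t=\frac12\sum_{j,l}I_{jl}+A_t\Gamma_t(z),\qquad I_{jl}=\iint f^j(y)\phi(y)f^l(y')\phi(y')\|\bar q(y)-\bar q(y')\|^2dy\,dy'.$$
Distinct paths move independently, so $\frac12\sum_{j\ne l}I_{jl}=\mathbb E[\Psi_{t+1}\mid\mathcal F_t]$. The measure $f^j\phi\,dy$ has mass $a_j(t)$, and a variance is at most the second moment about any point. Hence
$$\tfrac12I_{jj}\le a_j(t)\int f^j\phi\,\|\bar q-q_t(j)\|^2 .$$
Since $a_j(t)\le A_t$, these diagonal terms sum to at most $A_t\Gamma_t(z)$. This proves (8).

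**Step 2: stopping before $A_t$ becomes large.** Put $\lambda=p/\varepsilon$. Let $\theta$ be the first $t\in\{t_0,\dots,u-1\}$ with
$$A_t>2np+\lambda\chi(u-t)=np\big(2+H\chi(u-t)/G\big),$$
and let $\theta=u$ if there is none. We claim that
$$\mathbb E\Psi_\theta\le n^2p\min\{p,8\varepsilon\}.\tag{9}$$
Two probability vectors are at squared distance at most two, so
$$\Psi_\theta\le1_{\{\theta<u\}}\sum_{j\ne l}a_j(\theta')a_l(\theta'),\qquad \theta'=\min\{\theta,u-1\}.$$
Each product $a_ja_l$ with $j\ne l$ is a martingale with mean $p^2$. Optional stopping proves (9) when $\lambda\le8$.

Let $\lambda>8$, fix $j\ne l$, and put $A^-=A-a_j-a_l$. If $\theta<u$, then the event
$$\mathcal E=\{A^-_t>2np+\lambda\chi(u-t)/2\ \text{ for some }t_0\le t<u\}$$
occurs. This event depends only on the paths other than $j$ and $l$. Conditioning on those paths and applying optional stopping gives
$$\mathbb E\big[1_{\{\theta<u\}}a_j(\theta')a_l(\theta')\big]\le p^2\,\mathbb P(\mathcal E).$$
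Group the dates $t$ by the integer $k$ for which $2^knp<\lambda\chi(u-t)/2\le2^{k+1}np$. A crossing in group $k$ requires the martingale $A^-$ to exceed its mean by $np(1+2^k)$. Its variance at the last date of that group is at most $2^{k+2}(np)^2/\lambda$. Kolmogorov's maximal inequality for martingales gives
$$\mathbb P(\mathcal E)\le\frac4\lambda\sum_{k\in\mathbb Z}\frac{2^k}{(1+2^k)^2}\le\frac8\lambda\sum_{k\in\mathbb Z}\Big(\frac1{1+2^{k-1}}-\frac1{1+2^k}\Big)=\frac8\lambda .$$
This proves (9).

Summing (8) over $t<\theta$ and using (9), we obtain
$$\frac{\mathbb E\Psi_{t_0}}{n^2p}\le\min\{p,8\varepsilon\}+\frac2n\sum_{t=t_0}^{u-1}\Big(2+\frac{H\chi(u-t)}G\Big)\mathbb E\Gamma_t(z).\tag{10}$$

**Step 3: recovering $r_{t_0}$ from $\Psi_{t_0}$.** In this step all quantities are taken at date $t_0$, and $\chi=\chi(u-t_0)$. Put
$$F=\sum_ja_j\|q(j)\|^2\le A,\qquad R=\Big\|\sum_ja_jq(j)\Big\|^2 .$$
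Then $\Psi=AF-R$. Applying (6) to each coordinate gives $\mathbb ER\le4n\chi p$. Chebyshev's inequality gives $\mathbb P(A<np/2)\le4\chi/(np)$, so
$$\mathbb E[A;\,A<np/2]\le2\chi.\tag{11}$$
On the event $A\ge np/2$ we have $F\le2(\Psi+R)/(np)$. Since also $\mathbb EF\le np$,
$$\frac{\mathbb EF}n\le\frac{2\,\mathbb E\Psi_{t_0}}{n^2p}+\min\Big\{p,\frac{10\chi}n\Big\}.\tag{12}$$

**Step 4: integration.** Insert (10) in (12) and integrate over $z$. Since $F=0$ almost surely where $p_u(z)=0$, the left side integrates to $r_{t_0}$. By (1) and (7),
$$r_{t_0}\le16\mu(\varepsilon)+4\sum_{t=t_0}^{u-1}\Big(2+\frac{H\chi(u-t)}G\Big)(r_t-r_{t+1})+\Big(1+\frac{10H\chi(u-t_0)}G\Big)\mu(\varepsilon).$$
Now average over the $H$ values of $u$. For each fixed $t$ we have $\sum_{u=t+1}^{t_0+H}\chi(u-t)\le G$. Hence
$$r_{t_0}\le12(r_{t_0}-r_{t_0+H})+27\mu(\varepsilon),$$
which is (2).

Finally, take $t_0=\tau$ and $u=\tau+1$. Then $R=\sum_ja_j^2\le A^2$ and $nr_{\tau+1}=\int\mathbb E[R/A]\,dz$. From $\mathbb ER\le n\chi(1)p$ and (11) we get $\mathbb E[R/A]\le\min\{np,4\chi(1)\}$. So $r_{\tau+1}\le4\mu(G(1)/n)$. ∎

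### A.3 Proof of Theorem 1

Let $b=\ell\,\mu(G(\ell)/(n\ell))$. By (1), $\mu(G(H)/(nH))\le b/H$ for $H\le\ell$. We show by induction that $r_{\tau+k}\le2500b/k$ for $1\le k\le\ell$.

For $k<24$, this follows from $r_{\tau+k}\le r_{\tau+1}\le4b$. For $k\ge24$, take $H=\lfloor k/24\rfloor$, so that $H\ge k/48$ and $k-H\ge23k/24$. Then (2) gives
$$r_{\tau+k}\le\frac{11}{12}\cdot\frac{24}{23}\cdot\frac{2500\,b}k+\frac{108\,b}k\le\frac{2500\,b}k.\qquad∎$$

### A.4 Proof of Theorem 2

Let $\Delta=\mathbb E[|\hat L-M_\tau(Y)|\mid\mathcal F_N]$. For a 1-Lipschitz $g$, inequality (5) with $\varphi=g(M_\tau)$ gives
$$\mathrm{MSE}(\hat\alpha)\le2\,\mathbb E\Delta^2+8\,\mathrm{Var}(L)/n.\tag{13}$$

For a route $\mathbf i=(i_0,\dots,i_\tau)$ of positive weight, let $T(\mathbf i)$ be the variable $T$ of Lemma 2 with $t=N$, $\varphi=h-M_\tau$ and a unit mass on $\mathbf i$ at date $\tau$. Given $\mathcal F_N$, the route $J$ begins with $\mathbf i$ with probability $\omega(\mathbf i)Z_\tau(i_\tau)/n$. On that event, $\hat L-M_\tau(Y)=T(\mathbf i)/Z_\tau(i_\tau)$. The factor $Z_\tau$ cancels, and Jensen's inequality gives
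$$\Delta=\sum_{\mathbf i}\frac{\omega(\mathbf i)}n|T(\mathbf i)|,\qquad \mathbb E\Delta^2\le\mathbb E\sum_{\mathbf i}\frac{\omega(\mathbf i)}n\,\mathbb E[T(\mathbf i)^2\mid\mathcal F_\tau].\tag{14}$$
For these masses, $\nu_k(b)=Q_k(i_\tau,b)$ and $\langle1\rangle_k=\sum_bQ_k(i_\tau,b)^2$. Averaged as in (14), $\langle1\rangle_k$ has expectation $r_k$. By Theorem 1 and (1),
$$r_{\tau+\ell}\le\min\{1,\bar\mu N/\ell\},\qquad \bar\mu=\min\{1,2500\mu_*\}.\tag{15}$$

**Part 1.** Let $X_b$ be the value of $M_{\tau+1}-M_\tau$ on the spliced path of $(\mathbf i,b)$, and write $w_b=w_\tau(i_\tau,b)$. Then $\mathbb E[T(\mathbf i)\mid\mathcal F_{\tau+1}]=\sum_bw_bX_b$. Given $\mathcal F_\tau$, this sum has independent terms and mean zero. Its conditional second moment is therefore at most $\mathbb E[\sum_bw_b^2X_b^2\mid\mathcal F_\tau]$. Applying Lemma 2 from date $\tau+1$ with blocks of one step, we obtain
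$$\mathbb E[T(\mathbf i)^2\mid\mathcal F_\tau]\le\mathbb E\Big[3\sum_bw_b^2X_b^2+\frac{4\Lambda^2}N\sum_{k=\tau+1}^{N-1}\langle1\rangle_k\ \Big|\ \mathcal F_\tau\Big].$$

For $w\in[0,1]$ and $x,y\ge0$, we have $wx\le wy+e^{x-y}$. Use this with $w=w_b$, $x=NX_b^2/\Lambda^2$ and $y=\log(1/r_{\tau+1})$. By (W2) and Assumption 3,
$$\mathbb E\sum_{\mathbf i}\frac{\omega(\mathbf i)}n\sum_bw_b^2X_b^2\le\frac{\Lambda^2}N\big(y\,r_{\tau+1}+2e^{-y}\big)\le\frac{2\Lambda^2}N\,r_{\tau+1}\log\frac e{r_{\tau+1}} .$$
By (15), $N^{-1}r_{\tau+1}\log(e/r_{\tau+1})\le\bar\mu\log(e/\bar\mu)$, and
$$\frac1N\sum_{k>\tau}r_k\le\int_0^1\min\{1,\bar\mu/x\}\,dx=\bar\mu\log\frac e{\bar\mu}.$$
Hence $\mathbb E\Delta^2\le10\Lambda^2\bar\mu\log(e/\bar\mu)$, which proves (3). The MSE bound follows from (13), because $\mathrm{Var}(L)\le\Lambda^2$ and $1/n\le\delta^2$.

**Part 2.** Bound $g$ above and below by $(1/a)$-Lipschitz functions, each differing from $g$ only on an interval of length $a$. Both $\alpha$ and $\hat\alpha$ are monotone in $g$. Part 1 therefore gives $\mathrm{MSE}(\hat\alpha)\le C(\Lambda^2\delta^2/a^2+\rho^2a^2)$. Take $a^2=\Lambda\delta/\rho$.

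**Part 3.** Apply Lemma 2 with the dates $\tau$, $\tau+\ell$ and $N$, using one block if the last two coincide. Here $\varphi_\tau=0$ and $v_1\le1$. So (14) and (P) give
$$\mathbb E\Delta^2\le4\,\mathbb E(M_{\tau+\ell}-M_\tau)^2+4r_{\tau+\ell}.$$
The claim follows from (13), (15) and $1/n\le\mu_*$. ∎

### A.5 Proof of Theorem 3

We use the martingale domination of Rogers (2002) and Haugh and Kogan (2004). Normalize $M_0=V$. Then $\psi_t(S_t)\le M_t$ for $t\in\mathcal T$, with equality at the first optimal stopping time $\theta^*$.

Applying the rule $\theta^*$ to $Y$ shows that $\hat V\ge\underline V$, where $\underline V=\mathbb E[M_{\theta^*}(Y)\mid\mathcal F_N]$. This variable has mean $V$, and by (5) its variance is at most $4\Lambda^2/n$. Hence $\mathbb E\hat V\ge V$ and
$$\mathbb E|\hat V-V|\le\mathbb E(\hat V-\underline V)+\mathbb E|\underline V-V|\le\mathbb E\hat V-V+2\Lambda\delta .$$

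Let $\theta$ be a $(\mathcal G_t)$-stopping time that attains $\hat V$, so that $\mathbb E\hat V\le\mathbb EM_\theta(Y)$. For a set of dates $\mathcal D\ni N$, let $\theta'$ be the first date of $\mathcal D$ at or after $\theta$. Since $\mathbb EM_N(Y)=V$ and $\{\theta'=t\}\in\mathcal G_t$,
$$\mathbb EM_{\theta'}(Y)-V\le\sum_{t\in\mathcal D}\mathbb E\big|M_t(Y)-\mathbb E[M_N(Y)\mid\mathcal G_t]\big|\le C|\mathcal D|\Lambda\delta .$$
The last inequality is (3) with $h=M_N$ and $\tau=t$; the term $t=N$ vanishes. The choice $\mathcal D=\mathcal T$ gives $\theta'=\theta$ and proves the first bound.

For the second, take $\mathcal D=\{\lfloor kN/K\rfloor:1\le k\le K\}$. Then $\theta$ and $\theta'$ lie in a common interval $[(k-1)N/K,\,kN/K]$. Under Assumption 3, the increments of $M$ are conditionally sub-Gaussian with variance parameter $C\Lambda^2/N$. By Doob's inequality applied to exponentials of $M$, its oscillation on one such interval exceeds $x$ with probability at most $2\exp(-Kx^2/(C\Lambda^2))$. As $Y$ has the law of $S$, a union bound gives
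$$\mathbb E|M_\theta(Y)-M_{\theta'}(Y)|\le C\Lambda\sqrt{\log(eK)/K}.$$
Therefore $\mathbb E\hat V-V\le C\Lambda\big(K\delta+\sqrt{\log(eK)/K}\big)$. Take $K=\lceil(\delta^{-2}\log(e/\delta))^{1/3}\rceil$. ∎

### A.6 Proof of Theorem 4

Property (P) holds for all admissible weights. In part 1, $J_N$ is uniform given $\mathcal F_N$. So $\hat\alpha=n^{-1}\sum_j\mathbf e\cdot S_N^{(j)}$, which is centered normal with variance $1/n$. Stopping at $N$ shows that $\hat V\ge\hat\alpha$. This proves part 1.

In parts 2 and 3, $\mathbb E\hat L=0$, so $\mathbb E\hat\alpha=\frac12\mathbb E|\hat L|$. The rule that stops at $\tau$ if $\hat L\le0$, and at $N$ otherwise, shows that $\mathbb E\hat V\ge\mathbb E\hat\alpha$.

**Step 1: staying on one path creates bias.** Fix $1\le H\le N-\tau$. Let $P_H$ be the probability that $J$ is not constant on $\{\tau,\dots,\tau+H\}$. Put
$$X=\mathbf e\cdot(Y_{\tau+H}-Y_\tau),\qquad \zeta=\operatorname{sign}\big(\mathbf e\cdot(S^{(J_\tau)}_{\tau+H}-S^{(J_\tau)}_\tau)\big).$$
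The sign $\zeta$ is measurable with respect to $\mathcal F_{\tau+H}\vee\sigma(J_\tau)\subset\mathcal G_\tau$. By (P), $\mathbb E|\hat L|\ge\mathbb E[\zeta h(Y)]=\mathbb E[\zeta X]$. When $J$ is constant on the window, $\zeta X=|X|$. Since $X$ is centered normal with variance $H/N$, the Cauchy–Schwarz inequality gives
$$\mathbb E|\hat L|\ge\sqrt{H/N}\,\big(\sqrt{2/\pi}-2\sqrt{P_H}\big).$$
Consequently,
$$P_H\le1/16\quad\text{implies}\quad\mathbb E\hat\alpha\ge\tfrac18\sqrt{H/N}.\tag{16}$$

**Step 2: a change of path requires a close encounter.** By (P) and (W1), with $t$ ranging over $\tau\le t<\tau+H$,
$$P_H=\frac1n\sum_j\mathbb E\Big[1-\prod_tw_t(j,j)\Big]\le\frac1n\sum_j\sum_{i\ne j}\mathbb E\min\Big\{1,\sum_tw_t(i,j)\Big\}.\tag{17}$$
Fix $i\ne j$. The process $\Xi_t=\sqrt{N/2}\,(S^{(i)}_t-S^{(j)}_t)$ is a random walk with standard normal steps. Use (W2) when $S^{(j)}_{t+1}$ falls in the set $\{f^i\le f^j\}$, and use $w_t(i,j)\le1$ otherwise. This gives
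$$\mathbb E[w_t(i,j)\mid\mathcal F_t]\le\int\min\{f^i,f^j\}\le\int\sqrt{f^if^j}=e^{-|\Xi_t|^2/4}.\tag{18}$$
For $t\ge\tau$, it follows that
$$\mathbb Ew_t(i,j)\le(1+t/2)^{-d/2}\le(4/N)^{d/2}.\tag{19}$$

In part 3, only $t=\tau$ contributes to (17), so $P_H\le n(4/N)^{d/2}\le1/16$. Applying (16) with $H=N-\tau\ge N/3$ proves that part.

**Step 3: encounters in the plane.** Let $d=2$, let $H$ be large, and put $a=H^{1/4}$. Extend $\Xi$ beyond date $N$ if necessary. For $t\ge\tau$, the density of $\Xi_t$ is at most $1/(\pi N)$. So the expected number of visits to the disc $\{|x|\le a\}$ during $[\tau,\tau+2H)$ is at most $2Ha^2/N$.

From any point of the disc, the walk is in the disc $k\ge a^2$ steps later with probability at least $e^{-2}a^2/(2k)$. Summing over $a^2\le k\le H$ gives at least $a^2(\log H)/C$ expected visits. By the strong Markov property, the walk hits the disc during $[\tau,\tau+H)$ with probability at most $CH/(N\log H)$.

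Outside the disc, (18) gives
$$\sum_t\mathbb E[w_t(i,j);\,|\Xi_t|>a]\le(4H/N)\,e^{-\sqrt H/4}.$$
Inserting both bounds in (17) gives $P_H\le CnH/(N\log H)$.

**Step 4: choice of the window.** Take $H=\lfloor c_0N\varepsilon_*\rfloor$ with $0<c_0\le1/4$. The restriction $n\le N^{d/2-\eta}$ implies $N\varepsilon_*\ge N^\eta$. For large $N$, we therefore have $H\ge c_0N\varepsilon_*/2\ge N^{\eta/2}$. Using Step 3 for $d=2$, and (17) with (19) for $d\ge3$, we get
$$P_H\le C_{d,\eta}\,\frac{nH}{N\gamma_d(N)}\le C_{d,\eta}\,c_0 .$$
Choose $c_0$ so that the right side is at most $1/16$. Then (16) proves part 2. ∎

## REFERENCES

Aldous, D., and D. Lanoue. 2012. "A Lecture on the Averaging Process". *Probability Surveys* 9:90–102.

Avramidis, A. N., and H. Matzinger. 2004. "Convergence of the Stochastic Mesh Estimator for Pricing Bermudan Options". *Journal of Computational Finance* 7(4):73–91.

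Belomestny, D., M. Kaledin, and J. Schoenmakers. 2020. "Semitractability of Optimal Stopping Problems via a Weighted Stochastic Mesh Algorithm". *Mathematical Finance* 30(4):1591–1616. Statement numbers refer to arXiv:1906.09431.

Broadie, M., and P. Glasserman. 2004. "A Stochastic Mesh Method for Pricing High-Dimensional American Options". *Journal of Computational Finance* 7(4):35–72.

Cheikhi, D., and D. Russo. 2023. "On the Statistical Benefits of Temporal Difference Learning". In *Proceedings of the 40th International Conference on Machine Learning*.

Del Moral, P., A. Doucet, and S. S. Singh. 2010. "A Backward Particle Interpretation of Feynman–Kac Formulae". *ESAIM: Mathematical Modelling and Numerical Analysis* 44(5):947–975.

Feng, B., G. Liu, and K. Zhang. 2022. "Portfolio Risk Measurement via Stochastic Mesh with Average Weight". In *Proceedings of the 2022 Winter Simulation Conference*.

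Giles, M. B., and A.-L. Haji-Ali. 2019. "Multilevel Nested Simulation for Efficient Risk Estimation". *SIAM/ASA Journal on Uncertainty Quantification* 7(2):497–525.

Glasserman, P., and B. Yu. 2004. "Number of Paths versus Number of Basis Functions in American Option Pricing". *Annals of Applied Probability* 14(4):2090–2119.

Gordy, M. B., and S. Juneja. 2010. "Nested Simulation in Portfolio Risk Measurement". *Management Science* 56(10):1833–1848.

Haugh, M. B., and L. Kogan. 2004. "Pricing American Options: A Duality Approach". *Operations Research* 52(2):258–270.

Kunisky, D., and J. Niles-Weed. 2022. "Strong Recovery of Geometric Planted Matchings". In *Proceedings of the 2022 ACM-SIAM Symposium on Discrete Algorithms*. Statement numbers refer to arXiv:2107.05567.

Kusuoka, S., and Y. Morimoto. 2014. "Stochastic Mesh Methods for Hörmander Type Diffusion Processes". *Advances in Mathematical Economics* 18:61–99.

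Lemaire, V., and S. Menozzi. 2010. "On Some Non Asymptotic Bounds for the Euler Scheme". *Electronic Journal of Probability* 15:1645–1681.

Rogers, L. C. G. 2002. "Monte Carlo Valuation of American Options". *Mathematical Finance* 12(3):271–286.

Zhang, K., B. Feng, G. Liu, and S. Wang. 2022. "Sample Recycling for Nested Simulation with Application in Portfolio Risk Measurement". arXiv:2203.15929.
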